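# Necessary and sufficient conditions for uniqueness of best trimmings in optimal incomplete transportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal incomplete transportation, prescribed fractions of two probabilities $P$ and $Q$ are discarded so as to minimize the cost of transporting what remains. For the quadratic cost on $\mathbb R^k$, the best pair of trimmings is known to be unique if $P$ has a density and the minimal cost is positive. We replace this sufficient condition by two characterizations, both for problems with positive minimal cost.

First, consider a cost $\vartheta(\|x-y\|)$ on a separable Hilbert space, where $\vartheta$ is convex, concave or strictly S-shaped and has a positive, locally Lipschitz derivative on $(0,\infty)$. Every power $\|x-y\|^p$, $p>0$, is allowed. The best pair is unique for every $Q$ if and only if $P$ gives no mass to graphs of differences of Lipschitz convex functions. Second, consider a cost $h(x-y)$ on $\mathbb R^k$, with $h\ge0$ continuous and vanishing only at $0$. The best pair is unique for all absolutely continuous $P$ and $Q$ if and only if $h$ has no local minimum other than $0$. Finally, for all these costs the set of best pairs is Lipschitz in $(P,Q)$ for the total variation distance, with optimal universal constants. No moments are assumed.

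*MSC:* Primary 49Q22; secondary 60B10, 28A75

*Keywords:* Incomplete mass transportation; Partial transport; Trimming; Uniqueness; c–c hypersurface; Total variation

## 1. Introduction

The mass transportation problem asks for the cheapest way to turn one distribution of mass into another. In its incomplete, or partial, version, fixed fractions of the supply and of the demand are left out. This is natural when two possibly contaminated distributions are compared, since the optimization itself decides what is treated as noise. That decision is meaningful only if the retained parts are unique and do not react too strongly to changes in the data.

Let $H\neq\{0\}$ be a separable real Hilbert space. Throughout, $\alpha,\beta\in(0,1)$ are fixed, and the cost is
$$c(x,y)=h(x-y),\qquad h:H\to[0,\infty)\ \text{continuous},\quad h^{-1}(0)=\{0\}. \tag{1}$$

**Definition 1.1.** For a Borel probability $P$ on $H$, let $\mathcal R_\alpha(P)$ be the set of its *$\alpha$-trimmings*, that is, the probabilities $\mu\le P/(1-\alpha)$. A probability $\pi$ on $H\times H$ is an *admissible plan* for $(P,Q)$ if its marginals belong to $\mathcal R_\alpha(P)$ and $\mathcal R_\beta(Q)$. Put
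$$\mathcal T(P,Q)=\inf\Big\{\int c\,d\pi:\ \pi\text{ admissible for }(P,Q)\Big\}.$$
A minimizer is an *optimal plan*, and its two marginals form a *best pair*.

Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán [1, Theorem 2.16] proved that the best pair is unique when $H=\mathbb R^k$, $h=\|\cdot\|^2$, $\alpha=\beta$, both laws have finite second moments, $P$ has a density and $\mathcal T(P,Q)>0$. Positivity cannot be dropped: when $\mathcal T(P,Q)=0$, every common trimming of $P$ and $Q$ gives a best pair. Our aim is to find what is needed of the measures and of the cost.

Section 2 contains two answers. Theorem 2.6 keeps $Q$ arbitrary, as in [1], and shows that uniqueness holds *exactly* when $P$ vanishes on c–c hypersurfaces, the graphs of differences of Lipschitz convex functions. It is valid in infinite dimension and needs no moments. It covers all powers $\|x-y\|^p$, including Monge's cost $p=1$, as well as Huber's loss and several redescending losses. Example 2.8 shows that its hypothesis on the shape of the cost cannot simply be deleted. Theorem 2.10 assumes instead that both laws have densities on $\mathbb R^k$, and determines *all* costs (1) for which uniqueness holds: they are those for which $h$ has no local minimum other than $0$. In Section 3 we prove a sharp Lipschitz bound for best pairs in total variation, for every cost (1). These results concern the best pair, as does [1, Theorem 2.16]. For some of the costs considered, the plan joining the pair is not unique.

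For two densities, uniqueness was obtained by Caffarelli and McCann [2] when the supports are separated, and by Figalli [4] when they may overlap. Figalli's result extends to smooth twisted costs. Igbida and Nguyen [10] treated the best pair for two densities and Finsler distance costs, and Kitagawa and Pass [12] treated several densities and the quadratic cost. Huesmann and Müller [9, Lemma 2.2] considered the one-sided problem for concave costs and mutually singular measures, the trimmed one vanishing on $(k-1)$-rectifiable sets.

The role of c–c hypersurfaces comes from Zajíček's theorem on convex functions [14]. They also cover the points having several nearest points in a closed set (see [15] and [8]). Their use in transportation goes back to Gangbo and McCann [6]. Gigli [7] showed that they characterize the sources for which the complete quadratic problem always has a unique solution given by a map. His theorem is the model for Theorem 2.6, but the arguments needed here differ in both directions. For sufficiency the optimal plans need not be maps, and for necessity we must produce two different pairs of *marginals*. The closest precedents of Section 3 are the $L^1$-contraction principle of Jacobs, Kim and Tong [11] and the BV estimates of De Philippis, Mészáros, Santambrogio and Velichkov [3]. In both, one marginal is prescribed and the cost is twisted.

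As for notation, $\ell^k$ is Lebesgue measure and $B(x,r)$ is a closed ball. We write $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$ and
$$\bar P=\frac{P}{1-\alpha},\qquad \bar Q=\frac{Q}{1-\beta},\qquad a=\frac{\alpha}{1-\alpha},\qquad b=\frac{\beta}{1-\beta}.$$
Thus $\bar P$ and $\bar Q$ have masses $1+a$ and $1+b$.

## 2. Best trimmed approximations and their uniqueness

We use the following classical facts (see [13, Theorems 4.1 and 5.10] and their proofs). Consider a transportation problem on Polish spaces with a continuous cost $\hat c\ge0$ and finite optimal value. Optimal couplings exist, and a coupling is optimal if and only if its support is $\hat c$-cyclically monotone. In that case there are upper semicontinuous functions $\hat u,\hat v$, with values in $[-\infty,\infty)$, such that $\hat u(x)+\hat v(y)\le\hat c(x,y)$ everywhere, with equality on the support.

These facts apply to our problem once a point is added to absorb the discarded mass, a device taken from [2].

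**Proposition 2.1.** *The value $\mathcal T(P,Q)$ is finite and attained. Let $\pi$ be an optimal plan with marginals $\mu,\nu$, and put $E=\operatorname{supp}(\bar P-\mu)$ and $F=\operatorname{supp}(\bar Q-\nu)$. There are $\lambda\in\mathbb R$ and upper semicontinuous $u,v:H\to[-\infty,\infty)$ such that*
$$u(x)+v(y)\le c(x,y),\qquad u\le\lambda,\quad u|_E=\lambda,\qquad v\le0,\quad v|_F=0,$$
*and the closed set $\Gamma=\{(x,y):u(x)+v(y)=c(x,y)\}$ contains $\operatorname{supp}\pi$. Moreover,*
$$c(x,y)\le c(z,y)\qquad\text{for }(x,y)\in\Gamma,\ z\in E, \tag{2}$$
*and $E\cap F=\varnothing$ if $\mathcal T(P,Q)>0$.*

**Proof.** Conditioning $P$ and $Q$ on large compact sets and taking the product gives an admissible plan of finite cost.

Add an isolated point $*$ to $H$, and consider couplings of $\bar P+b\delta_*$ and $\bar Q+a\delta_*$. Extend $c$ by $\hat c(x,*)=\hat c(*,y)=0$ for $x,y\in H$, and $\hat c(*,*)=1$. An admissible plan $\pi$ extends, at no further cost, to the coupling
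$$\hat\pi=\pi+(\bar P-\mu)\otimes\delta_*+\delta_*\otimes(\bar Q-\nu).$$
Conversely, if a coupling has mass $t$ at $(*,*)$, its restriction to $H\times H$ is $1+t$ times an admissible plan. Its cost is therefore at least $(1+t)\mathcal T(P,Q)+t$. So the optimal couplings are exactly the extensions of optimal plans, and optimal plans exist.

Take $\hat u,\hat v$ for $\hat\pi$. Both are finite at $*$, since $a,b>0$. Normalize them so that $\hat u(*)=0$, put $\lambda=-\hat v(*)$, and let $u,v$ be their restrictions to $H$. These have the stated properties.

For $(x,y)\in\Gamma$ and $z\in E$ we get $c(x,y)\le\lambda+v(y)\le c(z,y)$, which is (2). Finally, $c\le\lambda$ on $\Gamma$ and $c\ge\lambda$ on $E\times F$. Hence $\mathcal T(P,Q)>0$ forces $\lambda>0$ and $E\cap F=\varnothing$. □

To compare two optimal plans we apply this proposition to their average, which is again optimal.

**Lemma 2.2.** *Assume $\mathcal T(P,Q)>0$. Let $\pi_i$, $i=0,1$, be optimal plans with marginals $\mu_i,\nu_i$, and let $E,F,\Gamma$ be associated with $\pi=(\pi_0+\pi_1)/2$. Then $\mu_i=\bar P$ outside $E$ and $\nu_i=\bar Q$ outside $F$. If*
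$$\pi\{(x,y):x\in E,\ y\ne x\}=0, \tag{3}$$
*then $\mu_0=\mu_1$.*

**Proof.** The nonnegative measures $\bar P-\mu_i$ vanish outside $E$ because their average does. The same argument applies to $\bar Q-\nu_i$ and $F$.

If $(x,y)\in\Gamma$ and $y\in E$, then (2) with $z=y$ gives $x=y$. Together with (3), this shows that for Borel $A\subset E$ the events $\{x\in A\}$ and $\{y\in A\}$ agree $\pi_i$-a.s. Since $E\cap F=\varnothing$, we obtain $\mu_i(A)=\nu_i(A)=\bar Q(A)$, which does not depend on $i$. □

### 2.1. The exact condition on the source

In this subsection $c(x,y)=\vartheta(\|x-y\|)$, under the following assumptions.

- **(C1)** $\vartheta$ is continuous on $[0,\infty)$, $\vartheta(0)=0$, and on $(0,\infty)$ it has a positive, locally Lipschitz derivative.
- **(C2)** $\vartheta$ is convex, or concave, or *strictly S-shaped*, meaning strictly convex on $[0,R]$ and strictly concave on $[R,\infty)$ for some $R>0$.

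Examples are $t^p$ for any $p>0$, Huber's loss, $\log(1+t^2)$, $t^2/(1+t^2)$ and $1-e^{-t^2}$.

**Definition 2.3.** A *c–c hypersurface* is a set $\{z+(f(z)-g(z))e:\ z\in e^\perp\}$, where $\|e\|=1$ and $f,g$ are Lipschitz convex functions on $e^\perp$. A set is *thin* if countably many c–c hypersurfaces cover it.

On the real line, $P$ vanishes on thin sets exactly when it has no atoms. In general it is enough that $P$ vanish on Lipschitz graphs of codimension one. This includes absolutely continuous laws on $\mathbb R^k$, singular laws such as the uniform law on the four-corner Cantor set in the plane, and nondegenerate Gaussian laws on $H$.

Zajíček's theorem [14] states that the points at which a continuous convex function on $H$ has more than one subgradient form a thin set. We need a local form of it. Given $w:A\to\mathbb R$, call $\xi$ a *supergradient of $w$ at $x\in A$ relative to $A$* if, for some $C,\delta>0$,
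$$w(z)\le w(x)+\langle\xi,z-x\rangle+C\|z-x\|^2\qquad\text{for }z\in A\cap B(x,\delta).$$

**Lemma 2.4.** *If $w$ has two different supergradients relative to $A$ at every point of $A$, then $A$ is thin.*

**Proof.** By separability, $A$ is a countable union of sets $A'$ of the following kind. For some integer $j$, the diameter of $A'$ is at most $1/j$, and each $x\in A'$ has supergradients $\xi_1(x)\ne\xi_2(x)$ of norm at most $j$, with $C=j$ and $\delta=1/j$. For nonempty $A'$ define
$$\psi(z)=\sup_{x\in A',\ i=1,2}\big\{j\|x\|^2-w(x)+\langle2jx-\xi_i(x),z-x\rangle\big\}.$$
The supergradient inequalities give $\psi=j\|\cdot\|^2-w$ on $A'$. The slopes are bounded, so $\psi$ is finite, Lipschitz and convex on $H$. At each $x\in A'$ it has the two subgradients $2jx-\xi_i(x)$. Zajíček's theorem now applies. □

For the converse part of the theorem, we show that a piece of any c–c hypersurface charged by $P$ consists of points with two nearest points in a suitable compact set.

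**Lemma 2.5.** *Suppose that $P$ charges a c–c hypersurface. There are compact sets $K,G$ with $P(K)>0$, continuous maps $y_\pm:K\to G$ and a unit vector $n$ such that, with $d=\operatorname{dist}(\cdot,G)$,*
$$\|x-y_\pm(x)\|=d(x)>0\quad\text{and}\quad\langle y_-(x)-y_+(x),n\rangle>0\qquad(x\in K),$$
*and $P(d<\max_Kd)<1-\alpha$.*

**Proof.** If $P$ has an atom $x_0$, take $K=\{x_0\}$, any unit vector $n$, $y_\pm=x_0\mp\rho n$ and $G=\{y_+,y_-\}$. The set $\{d<\rho\}$ lies in $B(x_0,2\rho)\setminus\{x_0\}$, so a small $\rho$ works.

Assume now that $P$ has no atoms and charges the hypersurface $\Sigma$ given by $e,f,g$. Extend $f,g$ to $H$ through the projection onto $e^\perp$, so that $\langle e,x\rangle=f(x)-g(x)$ on $\Sigma$. Their subgradients of least norm, $\partial^\circ f$ and $\partial^\circ g$, are Borel maps, being pointwise limits of the gradients of the Moreau–Yosida approximations. By Lusin's theorem they are continuous on a compact set $K\subset\Sigma$ with $P(K)>0$. Fix $x_0\in\operatorname{supp}(P|_K)$ and put
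$$n_0=e-\partial^\circ f(x_0)+\partial^\circ g(x_0)\ne0,\qquad n=n_0/\|n_0\|,$$
$$\varphi_1(x)=\frac{f(x)-\langle\partial^\circ f(x_0),x\rangle}{\|n_0\|},\qquad\varphi_2(x)=\frac{g(x)-\langle\partial^\circ g(x_0),x\rangle}{\|n_0\|}.$$
These convex functions satisfy $\varphi_1-\varphi_2=\langle n,\cdot\rangle$ on $K$. They have subgradients $\zeta_1,\zeta_2$ that are continuous on $K$ and vanish at $x_0$. Replace $K$ by $K\cap B(x_0,\rho)$, with $\rho>0$ so small that $\|\zeta_i\|\le1/8$ on $K$ and $P(B(x_0,7\rho))<1-\alpha$.

Let $r=C-2\varphi_1-2\varphi_2$, with $C$ chosen so that $r(x_0)=2\rho$. For every $t\in[-2,2]$, the function $r$ agrees on $K$ with the concave function
$$C+t\langle n,\cdot\rangle-(2+t)\varphi_1-(2-t)\varphi_2 .$$
Hence, with $w_t(x)=tn-(2+t)\zeta_1(x)-(2-t)\zeta_2(x)$,
$$r(z)\le r(x)+\langle w_t(x),z-x\rangle\qquad(x,z\in K). \tag{4}$$
Note that $\|w_t(x)-tn\|\le1/2$. Taking $t=0$ in (4) gives $\rho\le r\le3\rho$ on $K$. Also, the quadratic equation $\|w_t(x)\|^2=1$ has one root $t_-(x)\in(-2,0)$ and one root $t_+(x)\in(0,2)$, both continuous in $x$. Set
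$$y_\pm(x)=x-r(x)\,w_{t_\pm(x)}(x),\qquad G=y_+(K)\cup y_-(K).$$
For $x,z\in K$, the Cauchy–Schwarz inequality and (4) give
$$\|z-y_\pm(x)\|\ge r(x)+\langle w_{t_\pm(x)}(x),z-x\rangle\ge r(z),$$
with equality when $z=x$. Thus $d=r$ on $K$, and both $y_\pm(x)$ are nearest to $x$ in $G$. Furthermore,
$$\langle y_--y_+,n\rangle=r\,(t_+-t_-)\,\langle n-\zeta_1+\zeta_2,n\rangle>0.$$
Finally, $G\subset B(x_0,4\rho)$, so $\{d<\max_Kd\}\subset B(x_0,7\rho)$. □

We can now prove the main result.

**Theorem 2.6 (Uniqueness).** *Let $c(x,y)=\vartheta(\|x-y\|)$, with $\vartheta$ satisfying (C1) and (C2), and let $\alpha,\beta\in(0,1)$. For a Borel probability $P$ on a separable Hilbert space, the following are equivalent.*

(a) *$P$ gives mass zero to every c–c hypersurface.*

(b) *For every Borel probability $Q$ with $\mathcal T(P,Q)>0$, the best pair is unique.*

*If (a) fails, then (b) fails for a compactly supported $Q$.*

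**Proof.** *(a) implies (b).* Let $\pi_0,\pi_1$ be optimal plans. We use the notation of Proposition 2.1 and Lemma 2.2 for their average, and write $\Gamma(x)=\{y:(x,y)\in\Gamma\}$.

*Step 1. The first marginals agree.* For $y\ne x$, the function $c(\cdot,y)$ has a Lipschitz gradient near $x$, whose value at $x$ is
$$\xi(x,y)=\vartheta'(\|x-y\|)\frac{x-y}{\|x-y\|}\ne0.$$
If $y\in\Gamma(x)\setminus\{x\}$, then $u(z)\le u(x)+c(z,y)-c(x,y)$ for all $z$. So $\xi(x,y)$ is a supergradient of $u$ at $x$, relative to any set containing $x$ on which $u$ is finite.

By Lemma 2.4, the following two sets are thin:

- the set of $x$ for which $\xi(x,\cdot)$ takes two values on $\Gamma(x)\setminus\{x\}$;
- the set of $x\in E$ with $\Gamma(x)\setminus\{x\}\ne\varnothing$. Here $0$ is a second supergradient, since $u$ is constant on $E$.

Let $N$ be a countable union of c–c hypersurfaces containing both sets. It is Borel and $P(N)=0$. Thus (3) holds, and $\mu_0=\mu_1=:\mu$.

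The sets $\Gamma(x)$, $x\notin N$, need not be singletons, so the second marginals require a further argument.

*Step 2. A relation between destinations.* For $x\notin N$, the set $\Gamma(x)$ lies on a closed half-line issuing from $x$, and on it $v(y)=\vartheta(\|x-y\|)-u(x)$. In particular, $v$ is injective on $\Gamma(x)$.

Write $y\prec y'$ if $v(y)<v(y')$ and $y,y'\in\Gamma(x)$ for some $x\notin N$, which we call a witness. Two distinct points of $\Gamma(x)$, $x\notin N$, are then always related in one of the two directions.

Suppose $y\prec y'$ with witness $x$, and put $r=\|x-y\|$ and $t=\|y-y'\|$. Then $\|x-y'\|=r+t$, and
$$v(y')-v(y)=\vartheta(r+t)-\vartheta(r),\qquad\vartheta'(r)=\vartheta'(r+t)\ \text{ if }r>0. \tag{5}$$
We claim that
$$y\prec y_1\ \text{ and }\ y\prec y_2\quad\Longrightarrow\quad y_1=y_2,\ \ y_1\prec y_2\ \text{ or }\ y_2\prec y_1. \tag{6}$$
Take witnesses $x_1,x_2$, with corresponding numbers $r_i,t_i$. After exchanging the indices if necessary,
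$$\vartheta(r_2+t_1)-\vartheta(r_2)\le\vartheta(r_1+t_1)-\vartheta(r_1). \tag{7}$$
Indeed, for convex $\vartheta$ arrange $r_1\ge r_2$, and for concave $\vartheta$ arrange $r_1\le r_2$. In the S-shaped case, (7) is trivial if $r_1=r_2=0$, and otherwise we arrange $r_1>0$. By (5), $\vartheta'$ then has the same value $s$ at both ends of $[r_1,r_1+t_1]$. So $\vartheta'\ge s$ on this interval and $\vartheta'\le s$ outside it. No interval of length $t_1$ carries a larger integral of $\vartheta'$, which gives (7).

The triangle inequality, (7) and (5) now yield
$$c(x_2,y_1)\le\vartheta(r_2+t_1)\le\vartheta(r_2)+v(y_1)-v(y)=u(x_2)+v(y_1).$$
Hence both $y_1$ and $y_2$ lie in $\Gamma(x_2)$, which proves (6).

*Step 3. The second marginals agree.* They agree outside $F$, so fix a Borel set $A\subset F$. Let $S$ be the set of points $y$ admitting a chain
$$y=y_0\prec y_1\prec\dots\prec y_m\in A,\qquad m\ge0.$$
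Since $v\le0$ and $v|_F=0$, no point of $F$ has a successor for $\prec$. Hence $S\cap F=A$.

Let $y\prec y'$. Clearly $y'\in S$ implies $y\in S$. We prove the converse by induction on the length $m$ of a chain from $y$. The case $m=0$ cannot occur. For $m\ge1$, apply (6) to $y\prec y_1$ and $y\prec y'$. If $y'=y_1$ or $y'\prec y_1$, then $y'\in S$. If $y_1\prec y'$, the induction hypothesis applies to $y_1$ and again gives $y'\in S$.

It follows that, for $x\notin N$, the set $\Gamma(x)$ is either contained in $S$ or disjoint from it. Put $D=\{x\notin N:\Gamma(x)\cap S\ne\varnothing\}$. Both $S$ and $D$ are countable unions of projections of Borel sets, so they are analytic and universally measurable. Each $\pi_i$ is concentrated on $\{(x,y)\in\Gamma:x\notin N\}$, where $x\in D$ is equivalent to $y\in S$. Therefore
$$\nu_i(A)=\nu_i(S)-\nu_i(S\setminus F)=\mu(D)-\bar Q(S\setminus F),$$
which does not depend on $i$.

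*(b) implies (a).* Suppose that (a) fails, and take $K,G,d,y_\pm,n$ from Lemma 2.5. Let $s$ be the least number with $\bar P(d\le s)\ge1$. Choose $\theta\in[0,1]$ so that
$$\mu=\bar P|_{\{d<s\}}+\theta\bar P|_{\{d=s\}}$$
is a probability. Since $\bar P(d<\max_Kd)<1$, we have $s\ge\max_Kd$, with $\theta>0$ in case of equality. Hence $\mu(K)>0$. Among the elements of $\mathcal R_\alpha(P)$, the measure $\mu$ minimizes the integral of $\vartheta\circ d$, and this minimum is finite and positive.

Put $\sigma=\beta\mu|_K$, so that $0<\sigma(H)\le b$. Let $y_\circ:H\to G$ be a Borel selection of nearest points in the compact set $G$, and fix $z\in G$. Define a probability $Q$, supported in $G$, by
$$\bar Q=(\mu-\sigma)\circ y_\circ^{-1}+\sigma\circ y_+^{-1}+\sigma\circ y_-^{-1}+(b-\sigma(H))\delta_z.$$
Every admissible plan costs at least $\int\vartheta(d(x))\,\mu(dx)>0$. This bound is attained by both admissible plans
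$$\pi_\pm=(\mu-\sigma)\circ(\mathrm{id},y_\circ)^{-1}+\sigma\circ(\mathrm{id},y_\pm)^{-1}.$$
Their second marginals have different means in the direction $n$, so (b) fails. □

**Remark 2.7.** For $\vartheta(t)=t^p$ with $p\ge2$, condition (a) and $\mathcal T(P,Q)>0$ also give a unique optimal *plan*, induced by a map. Indeed, $\xi(x,x):=0$ is then a supergradient of $u$ at $x$ whenever $x\in\Gamma(x)$, and $\xi(x,\cdot)$ is injective. So $\Gamma(x)$ has at most one point outside a thin set. For $p=1$ the plan need not be unique: if $P$ and $Q$ are uniform on disjoint intervals of the line, all couplings of the best pair have the same cost.

The next example shows that (C2) cannot be omitted, even when $P$ has a density.

**Example 2.8.** In $\mathbb R^2$ let
$$x_1=(1.9,\,2),\quad x_2=(-0.1,\,-0.1),\quad x_3=(-10,\,0),$$
$$y_0=(4,2),\quad y_1=(2,2),\quad y_2=(0,0),\quad y_3=(3,0).$$
Call $(i,j)$ *adjacent* if $j\in\{i-1,i\}$. In that case $y_j-x_i$ is a positive multiple of $e_i$, where $e_1=e_3=(1,0)$ and $e_2=(1,1)/\sqrt2$. Choose a smooth $\vartheta$ satisfying (C1), with the following values and with $\vartheta'=1$ near each listed point.

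| $t$ | $0.1$ | $0.1\sqrt2$ | $2.1$ | $2.1\sqrt2$ | $3$ | $10$ | $12$ | $13$ | $20$ |
|---|---|---|---|---|---|---|---|---|---|
| $\vartheta(t)$ | 1 | 2 | 3 | 4 | 7 | 8 | 11 | 12 | 13 |

With $(u_1,u_2,u_3)=(3,6,12)$ and $(v_0,v_1,v_2,v_3)=(0,-2,-4,0)$, we have $u_i+v_j=c(x_i,y_j)$ for the six adjacent pairs and $u_i+v_j<c(x_i,y_j)$ for the other six.

Let $U,V$ be independent and uniform on $[-\varepsilon,\varepsilon]$. Put $\omega_1=\omega_2=e_1+e_2$ and $\omega_0=\omega_3=(0,1/\sqrt2)$, and define
$$X_i=x_i+U(e_1+e_2)+Ve_i\quad(i=1,2,3),\qquad Y_j=y_j+U\omega_j\quad(j=0,\dots,3).$$
Let $X_0$ be uniform on a disc at distance more than $20$ from the ranges of the $Y_j$. Let $P$ and $Q$ be the equally weighted mixtures of the laws of $X_0,\dots,X_3$ and of $Y_0,\dots,Y_3$, and let $\alpha=\beta=1/4$. Then $P\ll\ell^2$.

Set $u=13$ on the range of $X_0$, and $u(x)=u_i-\langle e_i,x-x_i\rangle$ on the range of $X_i$, $i\geq1$. On the range of $Y_j$ set $v(y)=v_j+\langle e_i,y-y_j\rangle$, with $(i,j)$ adjacent. This does not depend on the choice of $i$, and it vanishes for $j=0,3$.

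For small $\varepsilon$ we have $u(x)+v(y)\le c(x,y)$ on all these ranges. For adjacent indices this is the inequality $\langle e_i,y-x\rangle\le\|y-x\|$, with equality at $(X_i,Y_j)$. For the other indices it follows by continuity, or from the choice of $X_0$.

Over pairs of trimmings, $\int u\,d\mu+\int v\,d\nu$ is least when $\mu$ discards the component $X_0$ and $\nu$ retains all of the components $Y_1,Y_2$. Hence the two plans
$$\frac13\sum_{i=1}^3\mathcal L(X_i,Y_{i-1})\qquad\text{and}\qquad\frac13\sum_{i=1}^3\mathcal L(X_i,Y_i),$$
where $\mathcal L$ denotes the law, are both optimal. They have positive cost and different second marginals.

### 2.2. The exact condition on the cost

When both laws have densities, no shape or smoothness assumption is needed. Differentiation of the cost is replaced by the following variant of the classical fact that strict approximate maxima form a null set.

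**Lemma 2.9.** *Let $\varphi:\mathbb R^k\to\mathbb R$ be Borel. For almost every $y$ at which $\{\varphi\le\varphi(y)\}$ has Lebesgue density one, the level set $\{\varphi=\varphi(y)\}$ also has density one at $y$.*

**Proof.** The points $y$ in question form a Borel set $D$, by Fubini's theorem. Only countably many level sets have positive measure, and the density theorem applies to each of them. It thus suffices to show that the points of $D$ whose level set is null form a null set.

Otherwise, take a bounded Borel set $A$ of such points with $\ell^k(A)>0$. Let $J_\delta$ be the Lebesgue measure of
$$\{(y,z)\in A\times A:\ \|y-z\|\le\delta,\ \varphi(z)\le\varphi(y)\}.$$
Ties have measure zero, so symmetry gives $J_\delta\le\frac12\ell^k(A)\,\ell^k(B(0,\delta))$. But $A\cap\{\varphi\le\varphi(y)\}$ has density one at almost every $y\in A$. By dominated convergence, $J_\delta/\ell^k(B(0,\delta))\to\ell^k(A)$ as $\delta\to0$, a contradiction. □

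**Theorem 2.10.** *Let $h:\mathbb R^k\to[0,\infty)$ be continuous with $h^{-1}(0)=\{0\}$, let $c(x,y)=h(x-y)$, and let $\alpha,\beta\in(0,1)$. The following are equivalent.*

(a) *No point other than $0$ is a local minimum of $h$, strict or not.*

(b) *For all $P,Q\ll\ell^k$ with $\mathcal T(P,Q)>0$, the best pair is unique.*

**Proof.** Assume (a). Let $\pi$ be the average of two optimal plans, with $E$ and $\Gamma$ as in Proposition 2.1. The function $\varphi(y)=\inf_{z\in E}h(z-y)$ is finite and upper semicontinuous. If $(x,y)\in\Gamma$ and $x\in E$, then (2) gives $\varphi(y)=h(x-y)$. Consequently,
$$\varphi(y+t)\le h\big((x+t)-(y+t)\big)=\varphi(y)\qquad\text{whenever }x+t\in E.$$
So if $E$ has density one at $x$, then $\{\varphi\le\varphi(y)\}$ has density one at $y$.

Both marginals of $\pi$ are absolutely continuous. By the density theorem and Lemma 2.9, for $\pi$-almost every $(x,y)$ with $x\in E$, the set $E$ has density one at $x$ and $L=\{\varphi=\varphi(y)\}$ has density one at $y$.

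Fix such a point $(x,y)\in\Gamma$. We argue as in the proof of Steinhaus' theorem on difference sets. Choose a ball centered at $0$ of which $E-x$ and $L-y$ each fill more than three quarters. For every sufficiently small $w$, the set $E-x-w$ still fills more than half of this ball, so it meets $L-y$ at some point $t$. Then
$$h(x-y+w)=h\big((x+w+t)-(y+t)\big)\ge\varphi(y+t)=\varphi(y)=h(x-y).$$
Thus $x-y$ is a local minimum of $h$, and so $x=y$. This proves (3), and the first marginals agree by Lemma 2.2. Exchanging $(P,\alpha)$ with $(Q,\beta)$, and $h$ with $h(-\,\cdot)$, shows that the second marginals agree too.

Conversely, suppose that $z\ne0$ and $h\ge h(z)$ on $B(z,2\delta)$. Let $Q$ be uniform on $B(0,\delta)$ and $P$ uniform on $B(z,\delta)$. Every admissible plan costs at least $h(z)>0$. Each $\nu\in\mathcal R_{\min(\alpha,\beta)}(Q)$, paired with its translate by $z$, attains this value. So (b) fails. □

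Condition (a) holds whenever $t\mapsto h(tz)$ is strictly increasing on $[0,\infty)$ for each $z\ne0$. It therefore covers every continuous, strictly increasing function of an arbitrary norm that vanishes at the origin. The cost of Example 2.8 is of this kind, so the density of $Q$ cannot be dispensed with in Theorem 2.10.

## 3. Stability of best trimmings and applications

We return to a general cost (1) on $H$. The main result of this section is the following.

**Theorem 3.1.** *Let $P,Q,P',Q'$ be Borel probabilities on $H$. For every best pair $(\mu',\nu')$ for $(P',Q')$ there is a best pair $(\tilde\mu,\tilde\nu)$ for $(P,Q)$ such that*
$$\max\{d_{TV}(\tilde\mu,\mu'),\,d_{TV}(\tilde\nu,\nu')\}\le\frac{2}{1-\alpha}\,d_{TV}(P,P')+\frac{2}{1-\beta}\,d_{TV}(Q,Q'). \tag{8}$$
*Neither constant can be lowered, even for the quadratic cost on $\mathbb R$.*

We discuss two consequences before the proof. If the best pair for $(P,Q)$ is unique, as under Theorem 2.6 or 2.10, then (8) compares it with *every* best pair for $(P',Q')$, however singular these laws are. For instance, when $\alpha=\beta$, replacing a fraction $\varepsilon$ of each of $P$ and $Q$ by arbitrary noise changes each best trimming by at most $4\varepsilon/(1-\alpha)$ in total variation.

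The second consequence uses translation invariance, as in [11, Remark 1.4]. Write $|Df|$ for the total variation of a function $f\in BV(\mathbb R^k)$.

**Corollary 3.2.** *Let $h$ satisfy the assumptions and condition (a) of Theorem 2.10. Suppose that $P,Q$ have densities $f,g\in BV(\mathbb R^k)$ and that $\mathcal T(P,Q)>0$. Then the densities $f^*,g^*$ of the best pair belong to $BV(\mathbb R^k)$, and*
$$\max\{|Df^*|,|Dg^*|\}\le\frac{2|Df|}{1-\alpha}+\frac{2|Dg|}{1-\beta}.$$

**Proof.** Apply (8) to the translates of $P$ and $Q$ by $te$, where $\|e\|=1$. Their best pair is the translate of the best pair for $(P,Q)$. Dividing by $t$ and letting $t\downarrow0$ gives the inequality for the variations in the direction $e$. Averaging over $e$ completes the proof. □

**Proof of Theorem 3.1.** The argument adapts the path decomposition of network flows [5]. Let $\Delta$ denote the right-hand side of (8), so that
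$$\Delta=|\bar P-\bar P'|(H)+|\bar Q-\bar Q'|(H).$$
Take an optimal plan $\pi'$ with marginals $\mu',\nu'$, and any optimal plan $\pi$ for $(P,Q)$, with marginals $\mu,\nu$.

*Step 1. Decomposition into paths.* Let $Z$ be the disjoint union of two copies $X,Y$ of $H$. We write a measure on $Z$ as the pair of its restrictions to $X$ and $Y$. Put
$$M=(\mu\vee\mu',\ \nu\vee\nu'),\qquad\sigma=\big((\mu'-\mu)^+,(\nu-\nu')^+\big),\qquad\tau=\big((\mu-\mu')^+,(\nu'-\nu)^+\big).$$
Let $J$ be the measure on $Z\times Z$ consisting of $\pi'$ on $X\times Y$ and the transpose of $\pi$ on $Y\times X$. Its marginals are $M-\tau$ and $M-\sigma$, so $\sigma(Z)=\tau(Z)$. Disintegrate it as $J(dz,dz')=M(dz)\,\kappa(z,dz')$, with $\kappa$ a sub-Markov kernel. Then
$$(1-\kappa(\cdot,Z))M=\tau,\qquad M=\sigma+M\kappa,\qquad\text{and hence}\quad\sum_{m\ge0}\sigma\kappa^m\le M.$$

Run the chain with kernel $\kappa$ from the initial measure $\sigma$. Since $M$ is finite, the chain is killed after finitely many steps. It thus defines a measure $\Lambda$ on finite paths, of mass $\sigma(Z)$, whose starting points have distribution $\sigma$. The distribution of the end points is $(1-\kappa(\cdot,Z))\sum_m\sigma\kappa^m\le\tau$, and it equals $\tau$ because the masses agree. The sum over $m$ of the distributions of the $m$-th step is at most $J$.

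*Step 2. Selection of paths.* Define the nonnegative measures
$$\sigma_0=\sigma-\big((\mu'-\bar P)^+,(\nu-\bar Q')^+\big),\qquad\tau_0=\tau-\big((\mu-\bar P')^+,(\nu'-\bar Q)^+\big).$$
The four subtracted measures have total mass at most $\Delta$. Comparing densities, we see that
$$\mu+\sigma_0|_X\le\bar P,\quad\nu+\tau_0|_Y\le\bar Q,\quad\mu'+\tau_0|_X\le\bar P',\quad\nu'+\sigma_0|_Y\le\bar Q'. \tag{9}$$
Weight each path by $d\sigma_0/d\sigma$ at its starting point times $d\tau_0/d\tau$ at its end point. This gives a measure $\Lambda_0\le\Lambda$. Since $1-st\le(1-s)+(1-t)$ for $s,t\in[0,1]$, the mass of $\Lambda-\Lambda_0$ is at most $\Delta$.

Sort the paths into classes $XX$, $XY$, $YX$, $YY$ according to where they start and end. Since $\sigma(X)=\tau(X)$, we have $\Lambda(XY)=\Lambda(YX)$. Obtain $\Lambda_1$ from $\Lambda_0$ by scaling down the heavier of the classes $XY$ and $YX$ until the two have equal mass. The distributions $\sigma_1,\tau_1$ of the starting and end points under $\Lambda_1$ satisfy
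$$\sigma_1\le\sigma_0,\qquad\tau_1\le\tau_0,\qquad\sigma_1(X)=\tau_1(X). \tag{10}$$
On $XX$ and $YY$, the measure $\Lambda-\Lambda_1$ equals $\Lambda-\Lambda_0$. To each of $XY$ and $YX$ it gives the larger of the two masses $(\Lambda-\Lambda_0)(XY)$ and $(\Lambda-\Lambda_0)(YX)$. Therefore
$$(\sigma-\sigma_1)(X)\le\Delta,\qquad(\sigma-\sigma_1)(Y)\le\Delta. \tag{11}$$

*Step 3. Exchange along the selected paths.* Let $\eta'$ be the measure counting the steps from $X$ to $Y$ under $\Lambda_1$. Let $\eta$ be the transpose of the measure counting the steps from $Y$ to $X$. By Step 1, $\eta'\le\pi'$ and $\eta\le\pi$. Arrivals and departures cancel along each path except at its ends, so $\eta'-\eta$ has marginals $(\sigma_1-\tau_1)|_X$ and $(\tau_1-\sigma_1)|_Y$. By (9) and (10), the measures
$$\tilde\pi=\pi+\eta'-\eta\qquad\text{and}\qquad\tilde\pi'=\pi'-\eta'+\eta$$
are admissible plans for $(P,Q)$ and $(P',Q')$, respectively. Their costs add up to the finite number $\mathcal T(P,Q)+\mathcal T(P',Q')$, so both are optimal. The marginals $\tilde\mu,\tilde\nu$ of $\tilde\pi$ satisfy
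$$\mu'-\tilde\mu=(\sigma-\sigma_1)|_X-(\tau-\tau_1)|_X,\qquad\tilde\nu-\nu'=(\sigma-\sigma_1)|_Y-(\tau-\tau_1)|_Y.$$
By (11), the positive part of each difference has mass at most $\Delta$. This proves (8).

*Step 4. Sharpness.* Take the quadratic cost on $\mathbb R$, a number $0<\varepsilon<\min(a,1/2)$, and
$$\bar Q=\bar Q'=(1-2\varepsilon)\delta_0+\varepsilon(\delta_{100}+\delta_{200})+b\,\delta_{1000},$$
$$\bar P=(1-2\varepsilon)\delta_0+\varepsilon(\delta_{101}+\delta_{102}+\delta_{202})+(a-\varepsilon)\delta_{-1000}.$$
Obtain $\bar P'$ from $\bar P$ by moving the atom at $101$ to $201$. In each problem the only optimal plan serves $0$, $100$ and $200$ from their nearest sources. Its first marginal is $(1-2\varepsilon)\delta_0+\varepsilon(\delta_{101}+\delta_{202})$ for $P$, and $(1-2\varepsilon)\delta_0+\varepsilon(\delta_{102}+\delta_{201})$ for $P'$. Both sides of (8) equal $2\varepsilon$. Exchanging the roles of $P$ and $Q$ shows that the second constant is also optimal. □

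Finally, uniqueness justifies Monte Carlo approximation, as in [1, Theorems 2.17 and 2.18]. For weak convergence, no moments are needed.

**Corollary 3.3.** *For a cost (1), suppose that the best pair for $(P,Q)$ is unique, and that $P_n\to P$ and $Q_n\to Q$ weakly. Then any sequence of best pairs for $(P_n,Q_n)$ converges weakly to it. In particular, this holds almost surely for the empirical measures of i.i.d. samples from $P$ and from $Q$.*

**Proof.** Extend the corresponding optimal plans to $H\cup\{*\}$, as in Proposition 2.1. For a continuous nonnegative cost, optimal couplings of finite cost with weakly convergent marginals form a relatively compact sequence, and its limit points are cyclically monotone [13, Theorem 5.20]. Since $\mathcal T(P,Q)<\infty$, every limit point is optimal, and so it extends an optimal plan for $(P,Q)$. The point $*$ is isolated, so the restrictions to $H\times H$ converge along the same subsequences. Every limit point of the best pairs is therefore the unique best pair for $(P,Q)$. The last assertion follows from the almost sure weak convergence of empirical measures. □
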